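\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Vs}{V_{\rm sel}}
\newcommand{\Vr}{V_{\rm rec}}

\title{External predictions and the limits of risk ratio inference\\ in a selected trial}
\author{Claude}
\date{Autonomous unpublished manuscript}

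\begin{document}
\maketitle

\begin{abstract}
We study a single randomized trial of size $n$ that was selected, by an unknown rule, on the outcomes, assignments and covariates seen by its investigators. The rule may inflate probabilities by a factor of up to $e^B$, which covers selective publication and selective exclusion of participants. We determine how much valid evidence can be recovered from external predictions that use baseline information unavailable to the rule. First, we derive the efficiency bound for the risk ratio under selection. With finitely many covariate strata and $B\le n^{1/3}$, our intervals are asymptotically valid for arbitrary bounded predictions. They attain the bound if it is finite and the predictions span the true risks. Second, we consider $d$ continuous covariates, a constant risk ratio and a prognostic prediction whose conditional mean has H\"older smoothness $s\le1$. For every $B$, we find the order of the smallest effect detectable in an unselected trial by a test that remains valid under selection. This order is $n^{-1/2}$ if and only if $s\ge d/2$ or $B=O(n^{2s/d})$, and it tends to zero even when $B=\infty$.
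\end{abstract}

\section{Introduction}

External prediction models offer a way to learn more from randomized trials that have already been completed. However, the data available for reanalysis may have been filtered. Whether a trial is published, and which participants remain in its data set, can depend on everything the investigators saw.

\citet{Bartolomeis2025} combined augmented inverse probability weighting (AIPW) estimators built from several foundation models. \citet{Mezger2026} carried this hybrid construction over to the risk ratio and proposed evaluating it in completed trials. Both papers assume unselected data. We ask what external predictions can deliver without that assumption.

We allow arbitrary selection on the investigators' entire data set, including their covariates, and measure its strength by a number $B\in[0,\infty]$. The predictions must use some baseline information to which the selection had no access, such as stored images or linked claims. Randomization balances this information between the arms. If treatment prevents events, it therefore creates an imbalance among participants with the same outcome, and that imbalance is evidence about the risk ratio.

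Our first result is the efficiency bound for inference that remains valid under selection (Theorem~\ref{thm:bound}). The bound can be infinite. When it is finite and the investigators' covariates take finitely many values, we attain it for $B\le n^{1/3}$, provided that the predictions span the true risks. Validity does not require accurate predictions (Theorem~\ref{thm:interval}).

Our main result concerns $d$ continuous covariates, through which selection can manufacture an imbalance in the new information. Suppose that the risk ratio is constant, that the prediction is prognostic, and that its conditional mean has H\"older smoothness $s\le1$. Under positivity conditions, the smallest effect that a test valid under selection can detect in an unselected trial is of order
\begin{equation}
\label{eq:rate}
r_n(B)=\max\Big[n^{-1/2},\ \min\big\{B^{1/2}n^{-1/2-s/d},\ n^{-2s/(2s+d)}\big\}\Big]
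\end{equation}
(Theorem~\ref{thm:rate}). The upper and lower bounds match for all $B$, without logarithmic factors. If $\min(B,n)=o(n^{2s/d})$, a test supplied with the optimal score, assumed bounded with H\"older conditional means, also attains the efficiency bound (Theorem~\ref{thm:test}).

Three lines of earlier work are relevant. Corrections for publication bias use sensitivity models \citep{Copas2000}, replications or variation across studies \citep{Andrews2019}, or an external reference for control-arm outcomes \citep{Kasumi2026}; baseline imbalance has also been examined in systematic reviews \citep{Trowman2007}. These methods concern collections of studies, whereas we use one trial and no external reference value. In selective inference, conditioning on the data used for selection and analysing the leftover information is an established principle \citep{Fithian2014,Leiner2025}, and $B$ is akin to the information budgets of \citet{Dwork2015} and \citet{Russo2020}. \citet{Chatterjee2005} exploit covariate independence under case-control sampling much as we exploit randomization. Finally, conditional independence testing requires restrictions such as smoothness \citep{Shah2020,Kim2022}. Our use of close pairs follows \citet{Gao2020}, whose rate for a smooth treatment effect under a rough propensity score corresponds to the last term in eq.~\eqref{eq:rate}. To our knowledge, the efficiency bound and the sharp dependence on $B$ are new.

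\section{Risk ratio inference after selection}

\subsection{Setting and target parameter}

Before selection, $Z_i=(X_i,A_i,Y_i)$ $(i=1,\ldots,n)$ are independent with law $P$. Here $X$ contains all baseline information, $A$ is a binary treatment and $Y=Y(A)$ is a binary outcome. The investigators saw only a function $U$ of $X$. We call $O=(U,A,Y)$ the \emph{record}, and write $\bO=(O_1,\ldots,O_n)$ and
\[
h^*(x,a)=\E(Y\mid X=x,A=a),\quad \eta_a(u)=\E(Y\mid U=u,A=a),\quad p_a=\E(Y\mid A=a).
\]

\begin{assumption}[Randomization]
\label{ass:rand}
Under $P$, treatment is independent of $\{X,Y(0),Y(1)\}$, the probabilities $\pi_a=P(A=a)$ are known and positive, and $0<\eta_a(U)<1$ $(a=0,1)$.
\end{assumption}

\begin{assumption}[Selection]
\label{ass:sel}
The observed sample has law $P^w=w(\bO)P^n$ for an unknown $w\in\cW_B$, where $\cW_B=\cW_B(P)$ is the set of functions of $\bO$ with $0\le w\le e^B$ and $\E_P(w)=1$.
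\end{assumption}

Assumption~\ref{ass:sel} holds if publication depends on the records in any way and has overall probability at least $e^{-B}$. It also holds if $n+m$ people are enrolled and $m$ are removed after inspection of the records. A union bound over the retained set then gives $B=\log\binom{n+m}{m}$, so it is natural to let $B$ grow with $n$. For every $w$,
\begin{equation}
\label{eq:cond}
\text{given $\bO$, the $X_i$ are independent under $P^w$, with laws $P(\,\cdot\mid O_i)$.}
\end{equation}

Because selection can alter the distribution of $U$, our target is the risk ratio standardized to the participants at hand,
\[
R_n=R_n(P)=\frac{\sum_{i=1}^n\eta_1(U_i)}{\sum_{i=1}^n\eta_0(U_i)}.
\]
It equals the marginal risk ratio $R=p_1/p_0$ whenever $\eta_1/\eta_0$ is constant. We say that there is \emph{no effect} if $h^*(\cdot,1)=h^*(\cdot,0)$. Throughout, $0<\alpha<1/2$, $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

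\subsection{The efficiency bound}

Define
\[
H=\frac{A}{\pi_1}-\frac{1-A}{\pi_0},\qquad \xi=\frac{Y-\eta_A(U)}{p_A},\qquad \Vr=\E(H^2\xi^2).
\]
AIPW estimators of $\log R_n$ have influence functions $H\{\xi-g(X)\}$. The choice $g=0$ is the best adjustment for $U$ alone and has variance $\Vr$. We single out the choices whose influence function has mean zero given the record:
\[
\cG=\big\{g\in L^2(P_X):\E\{g(X)\mid O\}=\xi\big\},\qquad V(g)=\E\{H^2(g-\xi)^2\},\qquad \Vs=\inf_{g\in\cG}V(g),
\]
with $\Vs=\infty$ if $\cG$ is empty. Let $\Delta_a=h^*(X,a)-\eta_a(U)$ and $\sigma_a^2=\eta_a(U)\{1-\eta_a(U)\}$. Put
\[
\bm\Delta=(\Delta_1,\Delta_0)^\T,\qquad \Gamma=\E(\bm\Delta\bm\Delta^\T\mid U),\qquad v=(\sigma_1^2/p_1,\ \sigma_0^2/p_0)^\T,
\]
and let $\Gamma^+$ be the Moore--Penrose inverse.

\begin{proposition}[Form of the bound]
\label{prop:form}
Under Assumption~\ref{ass:rand},
\[
\Vs=\frac{\E(v^\T\Gamma^+v)}{\pi_0\pi_1}-\Vr
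\]
if $v$ lies in the range of $\Gamma$ almost surely, and $\Vs=\infty$ otherwise. A finite infimum is attained at $g^*=v^\T\Gamma^+\bm\Delta$. If there is no effect and $\rho^2=\E(\Delta_0^2\mid U)/\sigma_0^2>0$, then
\begin{equation}
\label{eq:null}
g^*=\frac{\Delta_0}{p_0\rho^2},\qquad \Vs=\frac{1}{\pi_0\pi_1p_0^2}\,\E\Big(\sigma_0^2\,\frac{1-\rho^2}{\rho^2}\Big).
\end{equation}
\end{proposition}

We next show that $\Vs$ is a bound for all procedures. Let
\[
\cT=\{\ell\in L^2(P):\E(\ell\mid X,A)=\E(\ell\mid X),\ \E(\ell\mid U)=0\},\qquad \kappa(\ell)=\E(H\xi\ell).
\]
For bounded $\ell\in\cT$ and large $n$, the law $P_{n,\ell}=(1+n^{-1/2}\ell)P$ describes a randomized trial with the same distribution of $(U,A)$. To first order, it shifts $\log R_n$ by $n^{-1/2}\kappa(\ell)$.

\begin{theorem}[Efficiency bound under selection]
\label{thm:bound}
Let $P$ satisfy Assumption~\ref{ass:rand}.
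\begin{itemize}
\item[(i)] Suppose that confidence sets $C_n$ satisfy
\[
\liminf_n\inf_{w\in\cW_B}P_{n,\ell}^w\{\log R_n(P_{n,\ell})\in C_n\}\ge1-\alpha
\]
for every finite $B$ and bounded $\ell\in\cT$. If $P^n(\diam C_n\le2xn^{-1/2})\to1$, then $x\ge z_{\alpha/2}\Vs^{1/2}$.
\item[(ii)] Suppose that there is no effect under $P$, and that tests $\phi_n$ satisfy $\limsup_n\sup_{w\in\cW_B}P^w\phi_n\le\alpha$ for every finite $B$. For all $t>0$ and $0<V<\Vs$, there is a bounded $\ell\in\cT$ with $\kappa(\ell)=-t$ and
\[
\limsup_nP_{n,\ell}^n\phi_n\le\Phi(tV^{-1/2}-z_\alpha).
\]
\end{itemize}
\end{theorem}

If there is no effect and $\rho^2$ is constant, then $\rho^2$ is the sample size reduction from adjusting for $X$ rather than $U$. By eq.~\eqref{eq:null}, the evidence that survives selection equals that of a new trial with $n\rho^2/(1-\rho^2)$ participants, adjusted for $U$.

The bound is infinite if $X=U$. It is also infinite if $h^*(\cdot,1)=Rh^*(\cdot,0)$ with $R\ne1$, since $v$ is then not proportional to $(R,1)^\T$. In these cases no valid interval has diameter at most a constant times $n^{-1/2}$ with probability tending to one.

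\subsection{Efficient intervals with finitely many strata}

Let $U$ take values in a finite set $\cU$. Let $f(X)\in[0,1]^{2k}$ collect the predictions of $k$ fixed external models under both treatments. Write $n_{ua}$ and $\hat\eta_{ua}$ for the size and event rate of arm $a$ in stratum $u$, and put $\omega_u=(n_{u0}+n_{u1})/n$ and $\hat p_a=\sum_u\omega_u\hat\eta_{ua}$.

In each cell $c=(u,a,y)$, of size $N_c$, use the first $\lceil N_c^{3/4}\rceil$ participants as a pilot. Let $m_c$ be the number remaining and $m=\min_cm_c$. If $m<2$, set $C_n=\R$. Otherwise, let $\hat\bb_{ua}$ be the pilot mean of $f$ in cell $(u,a,1)$ minus that in cell $(u,a,0)$. Let $\hat S_c$ be the pilot covariance matrix of $f$ in cell $c$, and put
\[
\hat\Sigma_u=\sum_{a=0}^1\pi_a^{-1}\{\hat\eta_{ua}\hat S_{ua1}+(1-\hat\eta_{ua})\hat S_{ua0}\}.
\]
The weights $\hat\lambda_u$ solve
\begin{equation}
\label{eq:weights}
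\min_\lambda\ \lambda^\T(\hat\Sigma_u+n^{-1/4}I)\lambda\quad\text{subject to}\quad|\lambda^\T\hat\bb_{ua}-1/\hat p_a|\le n^{-1/4}\quad(a=0,1),
\end{equation}
with $\hat\lambda_u=0$ if the constraints are infeasible. Put $\hat\Lambda=\max_u\|\hat\lambda_u\|_1$.

Let $\bar g_c$ and $\hat\tau_c^2$ be the sample mean and unbiased sample variance of $\hat\lambda_u^\T f(X)$ among the remaining members of cell $c$. For a candidate value $\theta=(\theta_{ua})\in(0,1)^{2|\cU|}$ of $\eta=\{\eta_a(u)\}$, define
\[
q_c(\theta)=(2a-1)\omega_u\theta_{ua}^y(1-\theta_{ua})^{1-y},\quad T(\theta)=\sum_cq_c(\theta)\bar g_c,\quad \hat\tau^2(\theta)=\sum_c\frac{q_c(\theta)^2\hat\tau_c^2}{m_c}.
\]
In the manner of \citet{Berger1994}, retain $\theta$ if
\begin{equation}
\label{eq:retain}
|\theta_{ua}-\hat\eta_{ua}|\le\Big(\frac{B+\log n}{2n_{ua}}\Big)^{1/2}\ \text{ for all }u,a,\qquad |T(\theta)|\le z_{\alpha/2}\hat\tau(\theta)+\hat\Lambda m^{-3/4}.
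\end{equation}
Let $C_n$ be the convex hull of the retained values of $\Psi(\theta)=\log(\sum_u\omega_u\theta_{u1}/\sum_u\omega_u\theta_{u0})$. Finally, let $V_f$ be the infimum of $V(g)$ over those $g\in\cG$ that are affine in $f(X)$ within each stratum.

\begin{theorem}[Hybrid interval under selection]
\label{thm:interval}
Suppose Assumptions~\ref{ass:rand} and \ref{ass:sel} hold and $\cU$ is finite.
\begin{itemize}
\item[(i)] For all $n$, $P$, $f$, $B\in[0,\infty]$ and $w\in\cW_B$, with $C_\alpha$ depending only on $\alpha$,
\[
P^w(\log R_n\notin C_n)\le\alpha+4|\cU|/n+C_\alpha\E_{P^w}\{\max(m,1)^{-1/6}\}.
\]
\item[(ii)] Fix $P$ and $f$ such that every stratum has positive probability and $V_f<\infty$. If $B=B_n\le n^{1/3}$, then for every $x>z_{\alpha/2}V_f^{1/2}$,
\[
\inf_{w\in\cW_B}P^w(\diam C_n\le2xn^{-1/2})\longrightarrow1.
\]
\end{itemize}
\end{theorem}

If both true risks are affine in $f$ within each stratum, for example because one model is correct, Proposition~\ref{prop:form} gives $V_f=\Vs$. Taking $B=n^{1/3}$ then shows that a finite bound in Theorem~\ref{thm:bound}(i) is sharp.

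\subsection{The minimax rate with continuous covariates}
\label{sec:rate}

Now let $X=(U,F)$, where $U\in[0,1]^d$ and $F\in[0,1]$ is an external prediction. Write $\mu_{ay}(u)=\E(F\mid U=u,A=a,Y=y)$. Fix $s\in(0,1]$, $L>0$ and $c_0\in(0,1/4]$, and put $\gamma=s/d$. We call a function $\mu$ H\"older if $|\mu(u)-\mu(u')|\le L\|u-u'\|_\infty^s$.

\begin{assumption}[Continuous covariates]
\label{ass:smooth}
The density of $U$ lies in $[c_0,1/c_0]$, and $c_0\le\eta_a\le1-c_0$. The risk ratio is constant, so that $h^*(\cdot,1)=Rh^*(\cdot,0)$. The function $\mu_{00}$ is H\"older, and $\mu_{01}-\mu_{00}\ge c_0$.
\end{assumption}

Let $\cP$ be the class of laws satisfying Assumptions~\ref{ass:rand} and \ref{ass:smooth}, and fix $0<\beta<1-\alpha$. Define $\delta_n(B)$ as the infimum of those $\delta$ for which some test $\phi$ satisfies
\[
\sup_{P\in\cP:\,R=1}\ \sup_{w\in\cW_B}P^w\phi\le\alpha,\qquad \inf_{P\in\cP:\,|R-1|\ge\delta}P^n\phi\ge1-\beta.
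\]
Power is evaluated without selection, since for large $B$ selection could remove one arm entirely.

\begin{theorem}[Minimax rate under selection]
\label{thm:rate}
There are constants $C$ and $n_0$, depending only on $(d,s,L,c_0,\pi_1,\alpha,\beta)$, such that
\[
C^{-1}r_n(B)\le\delta_n(B)\le Cr_n(B)\qquad(n\ge n_0,\ 0\le B\le\infty),
\]
where $r_n(B)$ is given in eq.~\eqref{eq:rate}.
\end{theorem}

If $\gamma\ge1/2$, no amount of selection affects the rate. If $\gamma<1/2$, there are three regimes. The rate is $n^{-1/2}$ up to $B=n^{2\gamma}$. It then grows as $B^{1/2}$, and from $B=n^{(1+4\gamma^2)/(1+2\gamma)}$ onwards it stays at $n^{-2\gamma/(1+2\gamma)}$. By comparison, tests that use only the records need an effect of order at least $\min\{1,(B/n)^{1/2}\}$.

The following test attains the rate for a suitable integer $M$. Divide $[0,1]^d$ into $K=M^d$ equal cubes. In each cube $Q$ with at least two event-free participants, take the first two, $i<j$, and set $D_Q=A_i-A_j$. Let
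\[
T=\sum_QD_Q(F_i-F_j),\qquad m=\sum_QD_Q^2,\qquad \varepsilon=LM^{-s},\qquad l=\log(4/\alpha).
\]
Reject if $m\ge1$ and
\begin{equation}
\label{eq:test}
|T|>(ml)^{1/2}+\varepsilon\min\big[m,\ \{2m(B+l)\}^{1/2}\big].
\end{equation}
This test has level $\alpha$ at every sample size. For its level, the only part of Assumption~\ref{ass:smooth} needed under no effect is the smoothness of $\mu_{00}$.

\subsection{Efficient testing below the threshold}

Below the threshold, the constant in Theorem~\ref{thm:bound} is attainable as well. Here $X$ is general and the alternatives need not have a constant risk ratio.

\begin{theorem}[Efficient test]
\label{thm:test}
Let $U\in[0,1]^d$ and let $g$ be a fixed bounded function of $X$. Let $\mathcal N$ consist of the laws satisfying Assumption~\ref{ass:rand} under which there is no effect and $u\mapsto\E(g\mid U=u,Y=y)$ is H\"older for $y=0,1$. If $\min(B_n,n)=o(n^{2\gamma})$, there are tests $\phi_n$ with the following properties.
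\begin{itemize}
\item[(i)] $\limsup_n\sup_{P\in\mathcal N}\sup_{w\in\cW_{B_n}}P^w\phi_n\le\alpha$.
\item[(ii)] Suppose that $P\in\mathcal N$ and that $g$ equals, up to a positive factor and an additive function of $U$, some $g_0\in\cG$ with $V(g_0)>0$. Then, for every bounded $\ell\in\cT$ with $\kappa(\ell)=-t$,
\[
P_{n,\ell}^n\phi_n\longrightarrow\Phi\{tV(g_0)^{-1/2}-z_\alpha\}.
\]
\end{itemize}
\end{theorem}

For $g_0=g^*$, this power matches Theorem~\ref{thm:bound}(ii). By eq.~\eqref{eq:null}, if $\rho^2\in(0,1)$ is constant, it suffices that $g$ be the true risk.

\section{Numerical illustration}

Table~\ref{tab:size} evaluates eq.~\eqref{eq:null} under no effect and constant $\rho^2$; its entries are calculated, not simulated. The influence function $H(\xi-g^*)$ belongs to the affine family of \citet{Mezger2026}. It gives weight $1/\rho^2$ to the estimator that uses the true risk, and the negative weight $1-1/\rho^2$ to the estimator that uses $U$ alone.

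\begin{table}[h]
\caption{Evidence that survives selection in a trial with $n=500$}
\label{tab:size}
\centering
\begin{tabular}{rrr}
\hline
$\rho^2$ & Weight on the estimator using $U$ alone & Size of an equivalent new trial\\
\hline
0.06 & $-15.7$ & 32\\
0.20 & $-4.0$ & 125\\
0.40 & $-1.5$ & 333\\
\hline
\end{tabular}
\end{table}

For four continuous covariates and a Lipschitz conditional mean, Theorem~\ref{thm:rate} gives the rate $n^{-1/2}$ up to $B=n^{1/2}$. This permits the exclusion of about $n^{1/2}/\log n$ participants on the basis of their records. Under unrestricted selection the rate is $n^{-1/3}$.

\section{Discussion}

Predictions built on new baseline information carry evidence about the risk ratio that survives selection on the original data. Our results quantify that evidence and show when continuous covariates allow selection to erode it. The essential restriction is that selection depends only on the records. It fails if the investigators consulted the new information, or other variables outside the record that are related to it. The procedures also require an upper bound on $B$, which may be infinite, and known $s$ and $L$ for continuous covariates. We have not determined the full minimax rate for $s>1$, or constructed efficient intervals for continuous covariates.

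\appendix
\section{Proofs}

The letters $C$ and $C'$ denote positive constants that may change from line to line. We use standard facts about contiguity \citep[Chapter~6]{Vaart1998}.

\subsection{Auxiliary results}

\begin{lemma}[Truncation]
\label{lem:trunc}
Let $w(\bO)$ be any density with respect to $P^n$, and let $2\le B<\infty$. There is $\tilde w\in\cW_B$ such that the total variation distance between $P^w$ and $P^{\tilde w}$ is at most $2\{\KL(P^w\|P^n)+1\}/B$.
\end{lemma}

\begin{proof}
Put $w_0=\min(w,e^B-1)$ and $\tilde w=w_0+1-\E_P(w_0)$. The distance is $\E_P(w-\tilde w)_+\le P^w(w>e^B-1)$. Apply Markov's inequality to $(\log w)_+$, whose mean under $P^w$ is at most $\KL(P^w\|P^n)+1$, and use $\log(e^B-1)\ge B/2$.
\end{proof}

\begin{lemma}[Normal approximation]
\label{lem:normal}
Let $S$ be a sum of independent mean-zero variables bounded in absolute value by $b$, and let $\tau^2=\Var(S)$. For $x>0$, $\Prob(S>z_\alpha\tau+x)\le\alpha+(b/x)^{2/3}$.
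\end{lemma}

\begin{proof}
The Berry--Esseen inequality, whose constant is below one \citep{Shevtsova2010}, gives the bound $\alpha+b/\tau$. Chebyshev's inequality gives $\tau^2/x^2$. Finally, $\min(b/\tau,\tau^2/x^2)\le(b/\tau)^{2/3}(\tau^2/x^2)^{1/3}$.
\end{proof}

\begin{lemma}[Information in a rare shift]
\label{lem:info}
Let $\zeta$ have density $\cos^2(\pi x/2)$ on $[-1,1]$, and let $\iota$ be an independent Bernoulli variable with mean $q$. The mutual information satisfies $I(\iota;\zeta-t\iota)\le Ct^2q\log(e/q)$ for a universal $C$.
\end{lemma}

\begin{proof}
Let $\nu_0$ and $\nu_1$ be the laws of $\zeta$ and $\zeta-t$, let $\bar\nu=(1-q)\nu_0+q\nu_1$, and let $\mathsf h^2$ denote squared Hellinger distance. The square root of the density is Lipschitz with bounded support, so $\mathsf h^2(\nu_0,\nu_1)\le Ct^2$. By convexity, $\mathsf h^2(\nu_1,\bar\nu)\le Ct^2$ and $\mathsf h^2(\nu_0,\bar\nu)\le Cqt^2$. The inequality $x\log x-x+1\le C\{1+(\log x)_+\}(x^{1/2}-1)^2$ gives
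\[
\KL(\nu_j\|\bar\nu)\le C\{1+\log\|d\nu_j/d\bar\nu\|_\infty\}\,\mathsf h^2(\nu_j,\bar\nu).
\]
The density ratios are at most $1/q$ for $j=1$ and $1/(1-q)$ for $j=0$. Substitute in $I=q\KL(\nu_1\|\bar\nu)+(1-q)\KL(\nu_0\|\bar\nu)$ and use $(1-q)\log\{e/(1-q)\}\le1$.
\end{proof}

\subsection{The efficiency bound}

\begin{proof}[Proof of Proposition~\ref{prop:form}]
Since $Y$ is binary, $\E(g\mid O)$ is determined by the means of $g$ and $g\{Y-\eta_A(U)\}$ given $(U,A)$. By randomization, $g\in\cG$ is therefore equivalent to
\[
\E(g\mid U)=0,\qquad \E(g\bm\Delta\mid U)=v.
\]
Given $U$, the second equation is solvable exactly when $v$ lies in the range of $\Gamma$. Its solution of least second moment is $g^*$, which satisfies the first equation and has $\E(g^{*2}\mid U)=v^\T\Gamma^+v$. For $g\in\cG$, conditioning on $O$ gives
\[
V(g)=\E(H^2g^2)-\Vr=\E(g^2)/(\pi_0\pi_1)-\Vr.
\]
This proves the general formula. Under no effect, $\Gamma=\rho^2\sigma_0^2\mathbf 1\mathbf 1^\T$ and $v=\sigma_0^2\mathbf 1/p_0$, which gives eq.~\eqref{eq:null}.
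\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
We may assume $\Vs>0$. Fix $0<V<\Vs$, and write $\bar\ell=\E(\ell\mid O)$ and $\mathcal I(\ell)=\E(\ell-\bar\ell)^2$.

\emph{Step 1: a hard direction.} We claim that some bounded $\ell\in\cT$ has $\kappa(\ell)=1$ and $\mathcal I(\ell)<1/V$. Otherwise, $\kappa(\ell)^2\le V\mathcal I(\ell)$ for all bounded $\ell\in\cT$. These are dense in $\cT$, because the projection onto $\cT$,
\[
\chi\mapsto\chi-\E(\chi\mid X,A)+\E(\chi\mid X)-\E(\chi\mid U),
\]
preserves boundedness. The Riesz theorem, applied to the functional $\ell-\bar\ell\mapsto\kappa(\ell)$, then gives $\varphi$ with $\E(\varphi\mid O)=0$, $\E\varphi^2\le V$ and $\E(\varphi\ell)=\kappa(\ell)$ on $\cT$. The function $\chi=H\xi-\varphi$ is orthogonal to $\cT$ and has $\E(\chi\mid U)=0$. Hence $\chi=\E(\chi\mid X,A)-\E(\chi\mid X)=Hg(X)$ for some $g$. It follows that $\varphi=H(\xi-g)$, so $g\in\cG$ and $V(g)\le V$, a contradiction. Fix such an $\ell$ and put $\mathcal I=\mathcal I(\ell)$.

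\emph{Step 2: selection removes the information in the records.} For fixed $t\in\R$, let $P_t=P_{n,t\ell}$ and
\[
\Lambda_t=\prod_{i=1}^n\frac{1+tn^{-1/2}\ell(Z_i)}{1+tn^{-1/2}\bar\ell(O_i)},\qquad Q_t=\Lambda_tP^n.
\]
The density of $Q_t$ with respect to $P_t^n$ depends only on $\bO$, and
\[
\KL(Q_t\|P_t^n)=-n\E\log(1+tn^{-1/2}\bar\ell)=O(1).
\]
Lemma~\ref{lem:trunc}, with $B$ arbitrarily large, gives $\liminf_nQ_t\{\log R_n(P_t)\in C_n\}\ge1-\alpha$. Under $P^n$,
\begin{equation}
\label{eq:lan}
\log\Lambda_t=tn^{-1/2}\sum_{i=1}^n(\ell-\bar\ell)(Z_i)-t^2\mathcal I/2+o_P(1).
\end{equation}
Thus $\Lambda_t$ is uniformly integrable and $Q_t$ is contiguous to $P^n$. Since $\E(\ell\mid U,A)=0$, passing from $P$ to $P_t$ adds $tn^{-1/2}\E(Y\ell\mid U=u,A=a)$ to $\eta_a(u)$. The law of large numbers gives
\[
\log R_n(P_t)=\log R_n(P)+tn^{-1/2}+o_P(n^{-1/2}).
\]

\emph{Step 3: intervals.} Take $x'>x$ and $t_j=2jx'$ $(j=1,\ldots,N)$. With probability tending to one under $P^n$, and hence under each $Q_{t_j}$, the set $C_n$ contains at most one of the points $\log R_n(P_{t_j})$. Therefore
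\[
N(1-\alpha)\le\lim_n\E_P\max_j\Lambda_{t_j}=\int\max_j\Phi'(y-t_j\mathcal I^{1/2})\,dy=1+(N-1)\{2\Phi(x'\mathcal I^{1/2})-1\}.
\]
Letting $N\to\infty$ gives $x'\mathcal I^{1/2}\ge z_{\alpha/2}$, so $x'\ge z_{\alpha/2}V^{1/2}$. Now let $x'\downarrow x$ and $V\uparrow\Vs$.

\emph{Step 4: tests.} Let $Q'=\prod_i\{1-tn^{-1/2}\bar\ell(O_i)\}P^n$. Since $\KL(Q'\|P^n)=O(1)$, Lemma~\ref{lem:trunc} gives $\limsup_nQ'\phi_n\le\alpha$. We have $dP_{-t}^n/dQ'=\Lambda_{-t}$. As $\ell-\bar\ell$ is orthogonal to $\bar\ell$, eq.~\eqref{eq:lan} and Le Cam's third lemma give $\log\Lambda_{-t}\rightsquigarrow N(-t^2\mathcal I/2,t^2\mathcal I)$ under $Q'$. The Neyman--Pearson lemma bounds the limiting power by $\Phi(t\mathcal I^{1/2}-z_\alpha)$. This proves (ii) for the direction $-t\ell$.
\end{proof}

\subsection{The hybrid interval}

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
(i) Since $\Psi(\eta)=\log R_n$, it suffices to bound the probability that $m\ge2$ and $\eta$ is not retained. Under $P^n$, Hoeffding's inequality given all $(U_i,A_i)$ shows that the first condition in eq.~\eqref{eq:retain} fails with probability at most $4|\cU|e^{-B}/n$. Under $P^w$, this probability is at most $4|\cU|/n$.

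For the second condition, fix $\bO$ and the pilot. The case $\hat\Lambda=0$ is trivial, so rescale to $\hat\Lambda=1$. By eq.~\eqref{eq:cond} and randomization, $T(\eta)$ has mean
\[
\sum_u\omega_u\hat\lambda_u^\T\{\E(f\mid U=u,A=1)-\E(f\mid U=u,A=0)\}=0.
\]
It is thus a sum of independent centred terms bounded by $1/m$. Its variance is $\tau^2=\sum_cq_c(\eta)^2\tau_c^2/m_c$, where $\tau_c^2$ is the variance of the score in cell $c$. The score has range at most one, so $\Var(\hat\tau_c^2)\le2\tau_c^2/m_c$, whence $\E(\hat\tau_c-\tau_c)^2\le2/m_c$. Since $\sum_cq_c^2\le2$, the triangle inequality gives $\E\{\hat\tau(\eta)-\tau\}^2\le4/m^2$. Chebyshev's inequality and Lemma~\ref{lem:normal}, applied to each tail, bound the failure probability by
\[
16z_{\alpha/2}^2m^{-1/2}+\alpha+2(2m^{-1/4})^{2/3}.
\]

(ii) Under $P^w$, a cell frequency differs from its probability under $P$ by more than $n^{-1/3}$ with probability at most $2\exp(B-2n^{1/3})\to0$. We condition on records for which this happens in no cell. By eq.~\eqref{eq:cond}, all orders below are uniform over such records, and hence over $w$. We have
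\[
\hat p_a-p_a=O(n^{-1/3}),\qquad \hat\bb_{ua}-\bb_{ua}=O_P(n^{-3/8}),\qquad \hat\Sigma_u-\Sigma_u=O_P(n^{-1/3}),
\]
where $\bb_{ua}$ and $\Sigma_u$ are the population versions. Every retained $\theta$ is within $O(n^{-1/3})$ of $\eta$.

After centring within strata, $g=\lambda_U^\T f$ belongs to $\cG$ exactly when $\lambda_u^\T\bb_{ua}=1/p_a$ for all $u,a$. In that case $V(g)=\sum_uP(U=u)\lambda_u^\T\Sigma_u\lambda_u$. A positive semidefinite quadratic form attains its minimum on an affine set, so some $(\lambda_u^*)$ attains $V_f$. It is feasible in eq.~\eqref{eq:weights} with probability tending to one. Hence
\[
\hat\lambda_u^\T\hat\Sigma_u\hat\lambda_u+n^{-1/4}\|\hat\lambda_u\|^2\le\lambda_u^{*\T}\Sigma_u\lambda_u^*+o_P(1).
\]
Thus $\hat\Lambda=O_P(n^{1/8})$ and $\hat\lambda_u^\T\Sigma_u\hat\lambda_u\le\lambda_u^{*\T}\Sigma_u\lambda_u^*+o_P(1)$.

Outside the pilot, the cell means and covariance matrices of $f$ have errors $O_P(n^{-1/2})$. Uniformly over retained $\theta$,
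\[
nq_c(\theta)^2/m_c=\{1+o(1)\}P(U=u)P(Y=y\mid U=u,A=a)/\pi_a.
\]
All terms of $\hat\tau^2(\theta)$ are nonnegative, so $n\hat\tau^2(\theta)\le V_f+o_P(1)$. Also, $\hat\Lambda m^{-3/4}=O_P(n^{-5/8})$.

Finally, by the constraints in eq.~\eqref{eq:weights}, the derivatives of both $T$ and $\Psi$ with respect to $\theta_{ua}$ equal $(2a-1)\omega_u/p_a+O_P(n^{-1/4})$ on the convex hull of the retained set. For retained $\theta$ and $\theta'$, therefore,
\[
|\Psi(\theta)-\Psi(\theta')|\le|T(\theta)|+|T(\theta')|+O_P(n^{-7/12})\le\{2z_{\alpha/2}V_f^{1/2}+o_P(1)\}n^{-1/2}.\qedhere
\]
\end{proof}

\subsection{The minimax upper bound}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}]
Let $\mathcal F$ be generated by all $(U_i,Y_i)$ and $|D_Q|$.

\emph{Step 1: level.} Under no effect, $A$ is independent of $(U,F,Y)$, and
\[
\E(T\mid\bO)=\sum_QD_Q\{\mu_{00}(U_i)-\mu_{00}(U_j)\}.
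\]
Its absolute value is at most $m\varepsilon$. Under $P^n$ and given $\mathcal F$, the nonzero $D_Q$ are independent fair signs. For finite $B$, Hoeffding's inequality shows that $|\E(T\mid\bO)|>\varepsilon\{2m(B+l)\}^{1/2}$ has probability at most $2e^{-B-l}$ under $P^n$, and hence at most $\alpha/2$ under $P^w$. Given $\bO$, the statistic $T$ is a sum of $2m$ independent variables of range at most one. Thus $|T-\E(T\mid\bO)|>(ml)^{1/2}$ has probability at most $2e^{-l}=\alpha/2$ under every $P^w$. The test in eq.~\eqref{eq:test} therefore has level $\alpha$.

\emph{Step 2: the number of pairs.} Work under $P^n$ with $P\in\cP$, and suppose $K\ge n$ and $n^2/K\to\infty$. With probability at least $C^{-1}(n/K)^2$, a given cube contains exactly two participants, both event-free and in opposite arms. Hence $\E m\ge C^{-1}n^2/K$. Resampling one participant changes $m$ by at most two, and only if the old or new value of $U$ shares a cube with another participant. The Efron--Stein inequality gives $\Var(m)\le4n^2/(c_0K)$. Thus $m\ge n^2/(2CK)$ with probability tending to one, uniformly over $\cP$.

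\emph{Step 3: power.} A constant risk ratio implies $\mu_{11}=\mu_{01}$. Equating $\E(F\mid U,A=a)$ for $a=0,1$ gives
\[
\mu_{10}-\mu_{00}=(1-R)\,\frac{\eta_0(\mu_{01}-\mu_{00})}{1-\eta_1}.
\]
This has the sign of $1-R$ and absolute value at least $c_0^2|R-1|$. For a pair with $|D_Q|=1$, the mean of its contribution to $T$ given $\bO$ is this difference, evaluated at the treated member, plus $D_Q\{\mu_{00}(U_i)-\mu_{00}(U_j)\}$.

Given $\mathcal F$, the log odds of $D_Q=1$ is the difference between the values of $\log\{(1-\eta_1)/(1-\eta_0)\}$ at $U_i$ and $U_j$. Consequently $|\E(D_Q\mid\mathcal F)|\le|R-1|/c_0$. Since $\varepsilon\to0$, for large $n$ we have
\[
|\E(T\mid\mathcal F)|\ge mc_0^2|R-1|/2,\qquad \Var(T\mid\mathcal F)\le m.
\]
By Step 2 and Chebyshev's inequality, the power is at least $1-\beta$ when
\[
|R-1|\ge C\Big[\frac{K^{1/2}}n+K^{-\gamma}\min\Big\{1,\frac{(BK)^{1/2}}n\Big\}\Big].
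\]
Taking $K\asymp n$ gives the order $n^{-1/2}+\min(n^{-\gamma},B^{1/2}n^{-1/2-\gamma})$, which suffices if $\gamma\ge1/2$. If $\gamma<1/2$, we may instead take $K\asymp n^{2/(1+2\gamma)}$, which gives the order $n^{-2\gamma/(1+2\gamma)}$. The better of these choices achieves $r_n(B)$.
\end{proof}

\subsection{The minimax lower bound}

The idea is to absorb the treatment effect into the conditional mean of $F$, by placing a small bump at each treated participant. The resulting null law depends on the records. We hide the bumps in random fluctuations at many scales, so that this dependence carries little information. Reversing the order of conditioning then turns it into selection of strength $B$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
\emph{Step 1: a family of trials.} Let $\chi$ be H\"older with $\|\chi\|_\infty\le1/4$, let $0\le\delta\le1/4$, and put $\bar\delta=\log(1+\delta)$. Define $P_{\chi,\delta}$ by taking $U$ uniform and independent of $A$, $F$ binary, and
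\[
\eta_a=\frac{1-a\delta}2,\qquad \mu_{a1}=\frac34,\qquad \mu_{a0}(u)=\frac34-\frac12\exp\{\chi(u)-a\bar\delta\}.
\]
Then $\E(F\mid U,A)=3/4-e^{\chi(U)}/4$, so $A$ is independent of $(U,F)$. As $\mu_{11}=\mu_{01}$, the risk ratio is constant and equals $1-\delta$. All $\mu_{ay}$ lie in $[1/10,3/4]$, the function $\mu_{00}$ is H\"older, and $\mu_{01}-\mu_{00}\ge1/4$. Thus $P_{\chi,\delta}\in\cP$. The law $\nu_\delta$ of $\bO$ does not depend on $\chi$, and
\[
\KL(\nu_\delta\|\nu_0)\le\KL(P_{0,\delta}^n\|P_{0,0}^n)\le Cn\delta^2.
\]
Pinsker's inequality gives $\delta_n(B)\ge C^{-1}n^{-1/2}$.

It remains to treat the case $r=r_n(B)>n^{-1/2}$. Then
\begin{equation}
\label{eq:r}
\gamma<1/2,\qquad B>n^{2\gamma},\qquad r^2n^{1+2\gamma}\le B,\qquad r^{1+2\gamma}n^{2\gamma}\le1.
\end{equation}
Since $\delta_n(B)$ is nondecreasing and $r_n(B)$ is constant for $B\ge n$, we may assume $B\le n$. Set $\delta=\vartheta r$, for a small constant $\vartheta$ chosen below.

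\emph{Step 2: bumps at the participants.} Let $M_j=2^j\lceil n^{1/d}\rceil$ and $K_j=M_j^d$. Let $J$ be the least $j\ge0$ with $K_j\ge n^2r^2$; as $n^2r^2>n$, we have $K_J\le Cn^2r^2$. At each level $j=0,\ldots,J$, divide $[0,1]^d$ into $K_j$ equal cubes. For a cube $Q$ at level $j$, put
\[
\psi_Q(u)=\{1-M_j\operatorname{dist}_\infty(u,Q)\}_+.
\]
This equals one on $Q$ and vanishes outside the concentric cube $Q^*$ with three times the side length. A combination of level-$j$ bumps with coefficients bounded by $x$ has supremum norm at most $3^dx$ and Lipschitz constant at most $2\cdot3^dxM_j$. Its H\"older constant is therefore at most $2\cdot3^dxM_j^s$.

Draw $\bO$ from $\nu_\delta$. Call participant $i$ \emph{isolated} if, at some level $j\le J$, the cube $Q$ containing $U_i$ has no other participant in $Q^*$. For the cube at the least such level, set $\iota_Q=A_i$. Set all other $\iota_Q$ to zero. Then
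\begin{equation}
\label{eq:interp}
\sum_Q\iota_Q\psi_Q(U_i)=\begin{cases}A_i&\text{if $i$ is isolated},\\0&\text{otherwise}.\end{cases}
\end{equation}
The expected number of participants who are not isolated is at most $3^dn^2/K_J\le3^d/r^2$. At a level $j\ge1$, the event $\iota_Q=1$ requires a participant in $Q$ and another in the enlargement of its parent cube. Hence
\begin{equation}
\label{eq:q}
\Prob(\iota_Q=1)\le\frac{3^dn^2}{K_jK_{j-1}}\le C4^{-jd}.
\end{equation}
The final bound also holds for $j=0$.

\emph{Step 3: hiding the bumps.} Let the $\zeta_Q$ be independent of each other and of $\bO$, with the density in Lemma~\ref{lem:info}. For a constant $b>0$, put $b_j=b\,2^{-j(d-2s)/4}M_j^{-s}$. Writing $j(Q)$ for the level of $Q$, define
\[
\zeta_Q'=\zeta_Q-\frac{\bar\delta}{b_{j(Q)}}\iota_Q,\qquad \chi=\sum_Qb_{j(Q)}\zeta_Q\psi_Q,\qquad \chi'=\sum_Qb_{j(Q)}\zeta_Q'\psi_Q.
\]
By eq.~\eqref{eq:r}, the supremum norms and H\"older constants of $\chi$ and $\chi'$ are at most
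\[
C\sum_{j=0}^J(b_j+\delta)M_j^s\le C(b+\delta K_J^\gamma)\le C(b+\vartheta r^{1+2\gamma}n^{2\gamma})\le C(b+\vartheta).
\]
Fix $b$ so that this is at most $\min(L,1/4)$ for all $\vartheta\le b$. Both $P_{\chi,\delta}$ and $P_{\chi',0}$ then belong to $\cP$ for every realization. From now on, constants may depend on $b$ but not on $\vartheta$.

Given $\bO$, the coordinates of $\zeta'$ are independent, and $\zeta_Q'$ depends on $\bO$ only through $\iota_Q$. Lemma~\ref{lem:info}, eq.~\eqref{eq:q} and the monotonicity of $q\log(e/q)$ on $(0,1]$ give
\begin{align}
I(\bO;\zeta')\le\sum_QI(\iota_Q;\zeta_Q')&\le C\sum_{j=0}^JK_j\frac{\delta^2}{b_j^2}(j+1)4^{-jd}\notag\\
&\le C\delta^2n^{1+2\gamma}\sum_{j\ge0}(j+1)2^{-j(d-2s)/2}\le C\vartheta^2B.\label{eq:info}
\end{align}

\emph{Step 4: two nearly identical experiments.} Given $\bO$ and $\zeta$, draw the $F_i$ independently, either from $P_{\chi,\delta}(\,\cdot\mid O_i)$ or from $P_{\chi',0}(\,\cdot\mid O_i)$. Let $\mathbb Q_1$ and $\mathbb Q_0$ be the respective laws of the data. By eq.~\eqref{eq:interp}, $\chi'(U_i)=\chi(U_i)-A_i\bar\delta$ for isolated participants, so their two conditional laws coincide. For each other participant, the Kullback--Leibler divergence is at most $C\delta^2$. Thus $\KL(\mathbb Q_1\|\mathbb Q_0)\le C\delta^2/r^2$, and the total variation distance is at most $C\vartheta$.

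Since $\chi$ is independent of $\bO$, the law $\mathbb Q_1$ is a mixture of the unselected alternatives $P_{\chi,\delta}^n$. In the other experiment, condition on $\zeta'$, which determines $\chi'$. The conditional law $\nu^{\zeta'}$ of $\bO$ satisfies
\[
\E\,\KL(\nu^{\zeta'}\|\nu_0)=I(\bO;\zeta')+\KL(\nu_\delta\|\nu_0)\le C\vartheta^2B,
\]
by eqs.~\eqref{eq:r} and \eqref{eq:info}. It therefore has a density $w_{\zeta'}$ with respect to $\nu_0$, and $\mathbb Q_0$ is a mixture of the laws $w_{\zeta'}(\bO)P_{\chi',0}^n$.

Apply Lemma~\ref{lem:trunc} to each $w_{\zeta'}$ and average. Every test $\phi$ that has level $\alpha$ under selection satisfies $\mathbb Q_0\phi\le\alpha+C\vartheta^2+2/B$. Consequently
\[
\inf_{P\in\cP:\,|R-1|\ge\delta}P^n\phi\le\mathbb Q_1\phi\le\alpha+C'\vartheta+2n^{-2\gamma}.
\]
For small $\vartheta$ and large $n$, this is less than $1-\beta$. Hence $\delta_n(B)\ge\vartheta r_n(B)$.
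\end{proof}

The claim in Section~\ref{sec:rate} about tests that use only the records follows from $\KL(\nu_\delta\|\nu_0)\le Cn\delta^2$. For large $B$, apply Lemma~\ref{lem:trunc} to $d\nu_\delta/d\nu_0$. For bounded $B$, apply Pinsker's inequality.

\subsection{The efficient test}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Write $B=B_n$. By hypothesis, we can choose $K=M^d$ such that, with $\varepsilon=LM^{-s}$,
\[
x_n=\big[\varepsilon^2\{1+\min(B,n)\}+K/n+n^{-1/2}\big]^{1/4}\longrightarrow0.
\]
Group the participants by cube and outcome, which gives at most $2K$ groups. A bar denotes the mean over the group containing $i$. With $g_i=g(X_i)$, put
\[
T=\sum_i(A_i-\bar A_i)g_i,\qquad \hat\tau^2=\sum_i(A_i-\bar A_i)^2(g_i-\bar g_i)^2,
\]
and reject if $T>z_\alpha\hat\tau+3x_nn^{1/2}$.

(i) Let $P\in\mathcal N$ and $\mu_i=\E(g_i\mid U_i,Y_i)$. Since $A$ is independent of $(X,Y)$,
\[
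\E(T\mid\bO)=\sum_i(A_i-\pi_1)(\mu_i-\bar\mu_i),\qquad |\mu_i-\bar\mu_i|\le\varepsilon.
\]
If $B\ge n$, this mean is at most $n\varepsilon\le x_n^2n^{1/2}$. Otherwise, Hoeffding's inequality bounds the $P^w$-probability that it exceeds $x_nn^{1/2}$ by
\[
\exp(B-2x_n^2/\varepsilon^2)\le\exp\{B-2(1+B)/x_n^2\}\longrightarrow0.
\]
Let $\tau^2=\Var(T\mid\bO)$. Uniformly in $\bO$ and $P$, eq.~\eqref{eq:cond} gives
\begin{equation}
\label{eq:groups}
\E\Big\{\sum_i(\bar g_i-\mu_i)^2\,\Big|\,\bO\Big\}\le n\varepsilon^2+CK,\qquad \sum_i(A_i-\bar A_i)^2(g_i-\mu_i)^2=\tau^2+O_P(n^{1/2}).
\end{equation}
Hence $|\hat\tau-\tau|=O_P(x_n^2n^{1/2})=o_P(x_nn^{1/2})$. Lemma~\ref{lem:normal}, applied given $\bO$ to $T-\E(T\mid\bO)$ with $x=x_nn^{1/2}\to\infty$, proves (i).

(ii) The test is invariant to positive rescaling of $g$, so assume $g-\E(g\mid O)=g_0-\xi$. Under $P^n$, independence of $A$ and $(X,Y)$ together with eq.~\eqref{eq:groups} gives
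\[
T=\sum_i(A_i-\pi_1)(g_i-\bar g_i)=\pi_0\pi_1\sum_iH_i\{g_0(X_i)-\xi_i\}+o_P(n^{1/2}).
\]
Since $\sum_i(\bar A_i-\pi_1)^2=O_P(K)$, we also have $\hat\tau^2/n\to(\pi_0\pi_1)^2V(g_0)$ in probability. Finally, $Hg_0$ is orthogonal to $\cT$, so $\E\{H(g_0-\xi)\ell\}=-\kappa(\ell)=t$. Le Cam's third lemma gives $T/\hat\tau\rightsquigarrow N\{tV(g_0)^{-1/2},1\}$ under $P_{n,\ell}^n$. As $x_n\to0$, the claim follows.
\end{proof}

\end{document}
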